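# The Price of Continuous Policies in Risk-Sensitive Markov Decision Problems with Markov Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite risk-sensitive Markov decision processes (MDPs) whose data depend continuously on a parameter in a compact metric space $\Theta$. We ask how much is lost by requiring the policy, which may randomize, to be continuous in the parameter as well. For every law-invariant coherent risk measure on $\mathcal L_p$, $p<\infty$, the worst-case loss factor for Markov policies is exactly $\kappa^d$. Here $d$ is the topological dimension of $\Theta$, and $\kappa\in[1,2]$ is a one-step constant that equals one only for expectiles. We also find the exact factor for stationary policies as the discount factor $\gamma$ tends to one. For conditional value-at-risk at level $\lambda$, the factor is $1+\lambda d$ for history-dependent policies, $(1+\lambda)^d$ for Markov policies, and asymptotic to $(\lambda/(1-\gamma))^d$ for stationary policies.

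## 1. Introduction

A risk-sensitive controller is computed from estimated dynamics, estimated costs, and the elicited preferences of a decision maker (DM). All three are revised during the life of a system. An operator would like a small revision to cause only a small change in the controller's behavior.

Shao, Gupta, and Haskell [14] collect these inputs in one parameter $\theta$, ranging over a compact metric space $\Theta$. They ask whether the optimal value and the optimal policy vary continuously with $\theta$. They obtain continuity for the value and semicontinuity for the policy. An exactly optimal policy must in general jump where two actions exchange rank.

A risk-neutral DM can remove these jumps at arbitrarily small cost by randomizing between nearly optimal actions. For a risk-sensitive DM, however, randomization is itself a source of risk. This leads to our question:

**(Q)** How close to optimal can a policy be if it is required to depend continuously on the model parameter?

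The answer depends on the topological dimension of $\Theta$, which plays no role in the continuity of the value.

### 1.1. An Example with Preference Uncertainty

Consider a single choice between a sure loss of $1$ and a lottery that loses $100$ with probability $1/400$. The DM uses conditional value-at-risk (CVaR) at a level $\theta\in[1/2,7/8]$. The lottery has risk $z=1/(4-4\theta)\in[1/2,2]$, so the optimal value is $\min\{1,z\}$.

Suppose that the lottery is chosen with a probability $r(\theta)$ that is continuous in $\theta$. The resulting risk is concave in $r$ and equals $1+0.99\,rz$ for $r\le1/2$. If $r(1/2)\le1/2$ or $r(7/8)\ge1/2$, the risk at that endpoint is at least $1.99$ times the optimum. Otherwise $r(\theta)=1/2$ somewhere, and the risk there is $1+0.495z\ge1.495\min\{1,z\}$. Thus every continuous rule is at least 49% worse than optimal at some risk level, however steeply it switches.

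### 1.2. Related Works

Jordan [10] and Dutta, Majumdar, and Sundaram [8] developed parametric continuity for risk-neutral dynamic programs. The paper [14] extends this theory to the Markov risk measures of Ruszczyński [12]. Lipschitz near-optimal policies in risk-averse control are the subject of the recent preprint [17]. We know of no earlier work that determines the loss caused by continuity in the parameter.

Delage, Kuhn, and Wiesemann [6] and Cheng and Jaimungal [4] study when randomization helps a risk-averse DM. As in those papers, our risk measure acts on the randomness of the action as well as that of the outcome. Our concern is the harm done by randomization that cannot be avoided. Crawford [5] observed a related obstruction in games, where aversion to mixing can destroy Nash equilibria. Theorems of Poincaré–Miranda type have also been used to limit the stability of learning algorithms [3].

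Weber [15], Ziegel [16], Bellini and Bignozzi [1], and Delbaen et al. [7] characterize expectiles through their behavior under mixtures. Lemma 4.1(iv) below is a variant of their characterization, and we do not claim it as new. The gain–loss ratio used there is due to Bernardo and Ledoit [2].

### 1.3. Contributions and Outline of this Paper

1. We determine the price of continuity for Markov policies exactly, for every risk measure in our class and every compact metric parameter space.
2. We determine its long-horizon limit for stationary policies.
3. We show that memory reduces the dependence on dimension from exponential to at most linear, and that the linear bound is exact for CVaR.

Section 2 defines the price, and Section 3 treats the risk-neutral case. Section 4 states the main results, which are proved in Section 5. Section 6 evaluates them for specific risk measures, and Section 7 concludes. The lemmas are proved in the appendices.

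### 1.4. Notation and Definitions

#### 1.4.1. Risk measures

Random variables represent losses and live on a standard atomless probability space. A *simple* variable takes finitely many values. We write $X_\pm=\max\{\pm X,0\}$.

A *risk measure* is a map $\rho:\mathcal L_p\to\mathbb R$, for some $1\le p<\infty$, that is law invariant and coherent (monotone, subadditive, positively homogeneous, and translation equivariant). We also write $\rho(\mu)$ for the risk of a law $\mu$. For $1\le\beta<\infty$, the *expectile* $e_\beta(X)$ is the solution $m$ of $\beta\,\mathbb E(X-m)_+=\mathbb E(X-m)_-$. The expectation is $e_1$.

We use two standard facts. First, Kusuoka's theorem [11] provides a family $\mathcal G$ of concave nondecreasing functions on $[0,1]$, with $g(0)=0$ and $g(1)=1$, such that $\rho=\sup_{g\in\mathcal G}\rho_g$ on bounded variables. Here

$$\rho_g(X)=\int_0^\infty g(\mathbb P(X>x))\,dx-\int_0^\infty\big[1-g(1-\mathbb P(X<-x))\big]\,dx. \tag{1.1}$$

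In particular, $\rho\ge\mathbb E$.

Second, $\rho$ is norm continuous [13, Section 3]. The risk of a simple variable is therefore continuous in its values and their probabilities. For each $z\in[0,1]$, we can thus fix $\varphi(z)$ such that the indicator of an event of probability $\varphi(z)$ has risk $z$. A loss equal to $y'$ with probability $\varphi(z)$, and to $y\le y'$ otherwise, then has risk

$$y+z(y'-y). \tag{1.2}$$

#### 1.4.2. Dimension

Throughout, $\Theta$ is a nonempty compact metric space and $d=\dim\Theta$ is its covering dimension. A compact subset of $\mathbb R^d$ with nonempty interior has dimension $d$. Dimension zero means that $\Theta$ is totally disconnected. We use two classical theorems [9, Sections 1.7 and 1.9].

**Fact 1.1** (Extension into spheres). If $d\le k$, every continuous map from a closed subset of $\Theta$ into the $k$-sphere extends continuously to $\Theta$.

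**Fact 1.2** (Eilenberg–Otto). If $1\le n\le d$, there are pairs $(E_i,F_i)$, $i=1,\dots,n$, of disjoint closed subsets of $\Theta$ with the following property. Any continuous functions $\psi_1,\dots,\psi_n:\Theta\to\mathbb R$ with $\psi_i<0$ on $E_i$ and $\psi_i>0$ on $F_i$ have a common zero.

## 2. Problem Formulation

We use the discounted parametric model of [14], with finite spaces and law-invariant risk measures.

**Assumption 2.1** (Finite Parametric MDP).

1. The state space $\mathcal S$ and the action sets $\Gamma(s)$ are finite and nonempty.
2. The kernel $q(s'|s,a,\theta)$ and the cost $c(s,a,\theta)\ge0$ are continuous in $\theta$.
3. The discount factor $\gamma:\Theta\to(0,\bar\gamma]$ is continuous, where $\bar\gamma<1$.
4. Each $\rho_\theta$ is a risk measure. The risk of a simple variable is jointly continuous in $\theta$, its values, and their probabilities.

### 2.1. Risk-Sensitive Problem

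A policy $\pi$ assigns a distribution on $\Gamma(s_t)$ to each history $h=(s_0,a_0,\dots,s_t)$. It is *Markov* if this distribution depends only on $(t,s_t)$, and *stationary* if it depends only on $s_t$. We denote the classes of all, Markov, and stationary policies by $\mathsf H$, $\mathsf M$, and $\mathsf S$.

The nested risk of $\pi$ is the unique bounded solution of

$$J(h,\theta;\pi)=\rho_\theta\Big(c(s_t,A,\theta)+\gamma(\theta)\,J\big((h,A,S'),\theta;\pi\big)\Big), \tag{2.1}$$

where $A\sim\pi(h)$ and $S'\sim q(\cdot|s_t,A,\theta)$. Existence and uniqueness hold because the right side defines a monotone $\bar\gamma$-contraction. Since $\rho_\theta\ge\mathbb E$, the nested risk is at least the expected discounted cost.

The value function $v$ solves

$$v(s,\theta)=\min_{a\in\Gamma(s)}Q(s,a,\theta),\qquad Q(s,a,\theta)=c(s,a,\theta)+\gamma(\theta)\rho_\theta\big(v(S',\theta)\big),$$

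with $S'\sim q(\cdot|s,a,\theta)$. As in [12, 14], $v$ is the least risk attainable by a deterministic policy. The Bellman operator is a contraction on $C(\mathcal S\times\Theta)$, so $v$ and $Q$ are continuous.

### 2.2. The Price of Continuity

A family of policies $(\pi_\theta)_{\theta\in\Theta}$ is *continuous* if $\theta\mapsto\pi_\theta(h)$ is continuous for every history $h$.

**Definition 2.2.** Fix $\Theta$, a risk measure $\rho$, and $\gamma\in(0,1)$. For $\mathsf C\in\{\mathsf H,\mathsf M,\mathsf S\}$, the *price of continuity* $P_{\mathsf C}$ is the infimum of the numbers $K$ with the following property. For every MDP satisfying Assumption 2.1 with $\rho_\theta\equiv\rho$ and $\gamma(\theta)\equiv\gamma$, and every $\varepsilon>0$, some continuous family in $\mathsf C$ satisfies

$$J(s,\theta;\pi_\theta)\le K\,v(s,\theta)+\varepsilon\qquad\text{for all }(s,\theta). \tag{2.2}$$

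We set $\inf\emptyset=\infty$. Clearly $1\le P_{\mathsf H}\le P_{\mathsf M}\le P_{\mathsf S}$.

## 3. Results for the Risk-Neutral Case

We recall the usual smoothing argument in a form that we will reuse. Fix $\delta>0$, and call an action $a$ *good* at $(s,\theta)$ if $Q(s,a,\theta)\le v(s,\theta)+\delta$. The rule

$$f_\theta(a|s)\ \propto\ \big(\delta+v(s,\theta)-Q(s,a,\theta)\big)_+ \tag{3.1}$$

is continuous in $\theta$ and uses only good actions.

Put $u=v+\delta/(1-\bar\gamma)>0$. Since $c\ge0$, every good action satisfies

$$c(s,a,\theta)+\gamma(\theta)\rho_\theta\big(Ku(S',\theta)\big)\le Ku(s,\theta)\qquad\text{for all }K\ge1. \tag{3.2}$$

Hence a deterministic policy that uses only good actions has $J\le u$, whatever the risk measure.

When $\rho_\theta=\mathbb E$, we may average (3.2) over the action. This gives $J(\cdot,\theta;f_\theta)\le u$, so all three prices equal one. The averaging step fails for general risk measures.

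## 4. Main Results

Two constants describe this failure. The *mixing constant* of $\rho$ is

$$\kappa=\sup\big\{\rho((1-r)\mu_0+r\mu_1):\ 0<r<1,\ \rho(\mu_0)\le1,\ \rho(\mu_1)\le1\big\},$$

where $\mu_0,\mu_1$ are finitely supported laws on $[0,\infty)$. A random choice between two nonnegative losses is at most their sum, so $1\le\kappa\le2$.

For a nonzero simple loss $Y$, let $G(Y)=\mathbb EY_-/\mathbb EY_+\in[0,\infty]$ be its gain–loss ratio. Let $\mathcal Z$ be the set of nonzero simple $Y$ with $\rho(Y)=0$, and define

$$\underline\beta=\inf_{\mathcal Z}G,\qquad\overline\beta=\sup_{\mathcal Z}G,\qquad\omega=\overline\beta/\underline\beta\in[1,\infty].$$

We have $\underline\beta\ge1$ because $\rho\ge\mathbb E$. We have $\underline\beta<\infty$ by considering $\mathbf 1_B-1/2$ with $\mathbb P(B)=\varphi(1/2)$.

**Lemma 4.1.** Let $Y$ be simple.

(i) If $\rho(Y)\le0$, then $\underline\beta\,\mathbb EY_+\le\mathbb EY_-$.

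(ii) If $\overline\beta<\infty$ and $\overline\beta\,\mathbb EY_+\le\mathbb EY_-$, then $\rho(Y)\le0$.

(iii) If $Y\ne0$ and $G(Y)<\overline\beta$, then $\rho(Y\mathbf 1_B)>0$ whenever $B$ is independent of $Y$ and has sufficiently small positive probability.

(iv) The conditions $\kappa=1$, $\omega=1$, and "$\rho$ is an expectile" are equivalent.

*Proof.* See Appendix A.

### 4.1. Existence of Continuous Policies

Our upper bounds allow the risk measure and the discount factor to vary with the parameter.

**Theorem 4.2.** Suppose Assumption 2.1 holds, $d<\infty$, and $\varepsilon>0$. Evaluate $\kappa$, $\omega$, and $\gamma$ at the current parameter $\theta$. Then (2.2) is achieved by

(i) a continuous family in $\mathsf M$, with $K=\kappa^d$;

(ii) a continuous family in $\mathsf H$, with $K=1+(\kappa-1)d$;

(iii) a continuous family in $\mathsf S$, with $K=L^d$, where $L=\min\{\omega,\ 1+(\kappa-1)/(1-\gamma)\}$.

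None of these factors depends on the number of states or actions. In the next three theorems, $\rho$ and $\gamma$ are fixed and $1\le d<\infty$.

### 4.2. Markov Policies

**Theorem 4.3.** For every $\gamma\in(0,1)$, we have $P_{\mathsf M}=\kappa^{d}$.

### 4.3. Stationary Policies

**Theorem 4.4.** We have $\kappa^d\le P_{\mathsf S}\le L^d$, and $\lim_{\gamma\uparrow1}P_{\mathsf S}=\omega^{d}$. The limit formula includes the case $\omega=\infty$.

### 4.4. History-Dependent Policies

**Theorem 4.5.** We have $\kappa\le P_{\mathsf H}\le1+(\kappa-1)d$. If $\rho$ is not an expectile, then also $P_{\mathsf H}\ge\frac12d^{\,a}$ for some $a>0$ that depends only on $\rho$.

### 4.5. Discussion

The following corollary identifies when continuity is free.

**Corollary 4.6.** Let $0\le d\le\infty$, and let $\mathsf C$ be any of the three classes. Then $P_{\mathsf C}=1$ if and only if $\Theta$ is totally disconnected or $\rho$ is an expectile. If $d=\infty$ and $\rho$ is not an expectile, then $P_{\mathsf C}=\infty$.

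The exponent $d$ has a geometric meaning. Along an interval of parameters, the DM can switch decisions one at a time. On a $d$-dimensional space, the switches can be arranged so that at most $d$ are in progress at once, and in general no fewer. Each switch in progress can cost a Markov policy a factor $\kappa$. A stationary policy may pay for the same switch at every return to a state.

The results depend on the action being inside the risk measure in (2.1). If one averaged over the action outside $\rho$, the argument of Section 3 would apply. That convention, however, assigns different risks to the same one-step loss distribution according to who tosses the coin.

## 5. Proofs of Main Results

### 5.1. Proof of Theorem 4.2

The *excess* of a distribution on a finite set is the size of its support minus one. The excess of a finite list of distributions is the sum of their excesses. We first reduce the excess of (3.1) to $d$, and then bound the cost of each unit of excess. Write $\eta=\kappa-1\in[0,1]$.

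**Lemma 5.1.** Let $f=(f_i)_{i\in I}$ be a continuous map from $\Theta$ into a finite product of finite-dimensional probability simplices. There is a continuous map $\tilde f$ into the same product such that, for every $\theta$, the excess of $\tilde f(\theta)$ is at most $d$ and $\operatorname{supp}\tilde f_i(\theta)\subseteq\operatorname{supp}f_i(\theta)$ for all $i$.

*Proof.* See Appendix B.

**Lemma 5.2.** Let $\mu_0,\dots,\mu_k$ be finitely supported laws on $[0,\infty)$. Suppose that $\rho(\mu_j)\le R_j$ and $0<R_j\le R_0$ for all $j$. Then every mixture of these laws has risk at most $R_0+\eta(R_1+\dots+R_k)$.

*Proof.* See Appendix C.

**Lemma 5.3.** Fix $\theta$. Let the stationary policies $\pi^0,\pi^1$ agree outside one state, and put $\pi^r=(1-r)\pi^0+r\pi^1$ for $r\in[0,1]$. Then, for every state $s$,
$$J(s;\pi^r)\le L\max\{J(s;\pi^0),J(s;\pi^1)\}.$$

*Proof.* See Appendix D.

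**Case of $\mathsf M$.** Fix $N$. Apply Lemma 5.1 to the rules (3.1), with one coordinate for each pair $(t,s)$ with $t<N$. From time $N$ on, use fixed actions that do not depend on $\theta$. This defines a continuous Markov family.

Fix $\theta$. For comparison, replace the rules from time $N$ on by a deterministic stationary rule that uses good actions. This changes the initial risk by at most $\bar\gamma^N\|c\|_\infty/(1-\bar\gamma)$. Let $J_t$ be the risk of the comparison policy at time $t$, so that $J_N\le u$. Let $k_t$ be the total excess at time $t$.

Suppose that $J_{t+1}\le K'u$ with $K'\ge1$. By (3.2), the loss conditional on each action used at $(t,s)$ has risk at most $K'u(s)$. Lemma 5.2 gives
$$J_t\le(1+\eta k_t)K'u\le\kappa^{k_t}K'u.$$
Since $\sum_{t<N}k_t\le d$, we obtain $J_0\le\kappa^du$. As $\kappa\le2$, taking $\delta$ small and $N$ large proves (i), uniformly in $\theta$.

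**Case of $\mathsf H$.** Use the same construction and comparison, with one coordinate for each history that ends before time $N$. Let $e(h)\le d$ be the total excess at $h$ and all its continuations. We show by backward induction that
$$J(h)\le(1+\eta e(h))\,u(s),$$
where $s$ is the last state of $h$. This holds at time $N$.

Suppose that the policy uses actions $a_0,\dots,a_k$ at $h$. Put $e_j=\sum_{s'}e(h,a_j,s')$, and number the actions so that $e_0$ is largest. By the induction hypothesis and (3.2), the loss conditional on $a_j$ has risk at most $(1+\eta e_j)u(s)$. Lemma 5.2 and $\eta\le1$ yield
$$\frac{J(h)}{u(s)}\le1+\eta e_0+\eta\sum_{j=1}^k(1+\eta e_j)\le1+\eta\Big(k+\sum_{j=0}^ke_j\Big)\le1+\eta e(h).$$
Choosing $\delta$ and $N$ as before proves (ii).

**Case of $\mathsf S$.** We claim that a stationary policy with good actions and excess at most $k$ satisfies
$$J\le L^ku. \tag{5.1}$$
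For $k=0$, this was shown in Section 3. Otherwise, if the policy randomizes, choose a state where it does so and an action used there. The policy is a convex combination of the policy that always takes this action at that state and the policy conditioned on not taking it there. Both have excess at most $k-1$, so Lemma 5.3 completes the induction.

Now apply Lemma 5.1 to (3.1) with one coordinate per state. Since $L\le1+1/(1-\bar\gamma)$, taking $\delta$ small proves (iii). ∎

**Remark 5.4** (Compact spaces). Part (i) extends to Borel models with compact metric state and action spaces, bounded nonnegative costs, and all actions admissible, provided that $v$ and $Q$ are jointly continuous.

To see this, choose a finite Borel partition of $\mathcal S$ such that $Q-v$ varies by at most $\delta/2$ within each cell, uniformly in $(a,\theta)$. Choose a finite set of actions over which the minimum of $Q-v$ is always below $\delta/2$. On each cell, use (3.1) at one representative state, with these actions and with $\delta/2$ in place of $\delta$. Every action used is then good throughout the cell, and the proof of (i) applies with one coordinate per time and cell. The recursion (2.1) preserves Borel functions, because norm continuity makes $\rho_\theta$ weakly continuous on laws supported in a bounded interval.

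### 5.2. Proof of Theorem 4.3

All our lower bounds come from one lemma. A *test problem* is a parameter-free finite MDP in which $n\ge1$ *decision states* $x_1,\dots,x_n$ have the actions $\{0,1\}$, and every other state has one action. The initial state is $x_1$, and every decision state is reachable from it. For $p\in[0,1]^n$, let $W(p)$ be the risk at $x_1$ of the stationary policy that takes action $1$ at $x_i$ with probability $p_i$.

Every test problem has *type* $\mathsf S$. It also has type $\mathsf M$ if each decision state can be reached at only one time, and type $\mathsf H$ if each can be reached by only one history.

**Lemma 5.5.** Consider a test problem of type $\mathsf C$ with $n\le d$. Suppose that $W\le D$ on $\{0,1\}^n$, where $D>0$. Then $P_{\mathsf C}\ge W(r)/D$ for every $r\in(0,1)^n$.

*Proof.* See Appendix E.

Each test problem below has a cost-free absorbing state $\partial$, and a state $x_{n+1}$ that costs $1$ and leads to $\partial$. All other costs are zero unless specified.

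Take $\mu_0,\mu_1,r$ as in the definition of $\kappa$. Write $\mu_p=(1-p)\mu_0+p\mu_1$, and suppose that $k:=\rho(\mu_r)>0$. Let $M$ bound the supports. Define the transitions as follows.

- Action $a$ at $x_i$ leads to a state $(i,z)$, with $z\sim\mu_a$.
- From $(i,z)$, the process moves to $x_{i+1}$ with probability $\varphi(z/M)$, and to $\partial$ otherwise.

This problem has type $\mathsf M$. By (1.2), $J(i,z)=\gamma(z/M)J(x_{i+1})$. Positive homogeneity then gives
$$J(x_i)=\frac{\gamma^2}{M}\,\rho(\mu_{p_i})\,J(x_{i+1}). \tag{5.2}$$
Thus $W\le D:=(\gamma^2/M)^n$ on $\{0,1\}^n$, whereas $W(r,\dots,r)=k^nD$.

Lemma 5.5 with $n=d$ gives $P_{\mathsf M}\ge k^d$. Taking the supremum over $\mu_0,\mu_1,r$ gives $P_{\mathsf M}\ge\kappa^d$. Theorem 4.2(i) gives the reverse inequality. ∎

### 5.3. Proof of Theorem 4.4

The two bounds follow from Theorems 4.3 and 4.2(iii). Since $L\le\omega$, it remains to fix $1<K<\omega$ and show that $P_{\mathsf S}\ge K^d$ for all $\gamma$ close to one.

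Choose $Y\in\mathcal Z$ with $KG(Y)<\overline\beta$, scaled so that $|Y|\le1$. Let $B_p$ denote an event of probability $p$ that is independent of $Y$. Since $G(Y_+-KY_-)=KG(Y)$, Lemma 4.1(iii) provides $r\in(0,1)$ with
$$\zeta:=\rho\big((Y_+-KY_-)\mathbf 1_{B_r}\big)>0.$$
Let $\gamma<1$ satisfy $\gamma^2(1+\zeta/K)\ge1$. Fix $\delta\in(0,1)$, take $n=d$, and define the transitions as follows.

- At $x_i$, action $0$ leads to $(i,0)$, and action $1$ leads to $(i,y)$ with $y$ distributed as $Y$.
- For $y\le0$, the state $(i,y)$ leads to $x_i$ with probability $\varphi(1+y)$, and to $\partial$ otherwise.
- For $y>0$, it leads to $x_{i+1}$ with probability $\varphi(\delta y)$, and to $x_i$ otherwise.

All decision states are reachable because $\mathbb EY_+>0$.

We look for a solution of (2.1) with $J(x_i)=w_iJ(x_{i+1})$ and $w_i\in[0,1]$. By (1.2), it must have
$$J(i,y)=\gamma\big[w_i+\delta(1-w_i)y_+-w_iy_-\big]J(x_{i+1}).$$
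The equation at $x_i$ therefore holds if $w_i=H_{p_i}(w_i)$, where
$$H_p(w)=\gamma^2\Big[w+\rho\big((\delta(1-w)Y_+-wY_-)\mathbf 1_{B_p}\big)\Big].$$
By uniqueness in (2.1), any choice of such fixed points gives $W(p_1,\dots,p_n)=\prod_iw_i$.

The function $H_p$ is continuous, with $H_p(0)\ge0$ and $H_p(1)<1$. We locate its fixed points in two cases.

- Let $p\in\{0,1\}$ and $w=\delta/(1+\delta)$. Then $\delta(1-w)=w$, so $H_p(w)=\gamma^2w\le w$. Hence $H_p$ has a fixed point in $[0,\delta]$.
- Let $p=r$ and $w=K\delta/(1+K\delta)$. Then $\delta(1-w)=w/K$, so $H_r(w)=\gamma^2w(1+\zeta/K)\ge w$. Hence $H_r$ has a fixed point in $[w,1]$.

Lemma 5.5 with $D=\delta^d$ gives $P_{\mathsf S}\ge(K/(1+K\delta))^d$. Letting $\delta\downarrow0$ completes the proof. ∎

### 5.4. Proofs of Theorem 4.5 and Corollary 4.6

The upper bound is Theorem 4.2(ii). For $n=1$, the problem in Section 5.2 has type $\mathsf H$, so $P_{\mathsf H}\ge\kappa$ whenever $d\ge1$.

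If $\rho$ is not an expectile, Lemma 4.1(iv) lets us fix the data of that problem with $1<k\le2$. Unfold its $n$ levels into a tree, giving each state other than $\partial$ a separate copy for every history that reaches it. With $m=|\operatorname{supp}\mu_0|+|\operatorname{supp}\mu_1|\ge2$, the resulting problem has type $\mathsf H$ and at most $1+m+\dots+m^{n-1}\le m^n$ decision states.

Backward induction as in (5.2), now using monotonicity, bounds the risk of every deterministic policy by $D=(\gamma^2/M)^n$. Randomizing with probability $r$ everywhere still has risk $k^nD$. Therefore
$$P_{\mathsf H}\ge k^n\qquad\text{whenever }m^n\le d. \tag{5.3}$$
Taking $n=\lfloor\log_md\rfloor$ proves Theorem 4.5 with $a=\log_mk$.

For the corollary, the case $d=0$ follows from Theorem 4.2(iii). If $\rho$ is an expectile, then $L=1$, and (5.1) applies directly to the rule (3.1) in any dimension. In every other case, $P_{\mathsf H}\ge\kappa>1$. When in addition $d=\infty$, inequality (5.3) holds for all $n$. ∎

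## 6. Prices for Specific Risk Measures

We evaluate the constants for two of the families considered in [14].

### 6.1. Conditional Value-at-Risk

Let $\lambda\in(0,1)$ and $\alpha=1-\lambda$. Recall that $\mathrm{CVaR}_\lambda(X)$ is the largest conditional mean of $X$ on an event of probability $\alpha$.

**Theorem 6.1.** For $\rho=\mathrm{CVaR}_\lambda$ and $1\le d<\infty$, we have $\kappa=1+\lambda$ and
$$P_{\mathsf H}=1+\lambda d,\qquad P_{\mathsf M}=(1+\lambda)^d,\qquad\Big(1+\frac{\lambda\gamma}{1-\gamma}\Big)^d\le P_{\mathsf S}\le\Big(1+\frac{\lambda}{1-\gamma}\Big)^d.$$

*Proof.* **Upper bounds.** Mix two nonnegative losses of risk at most one, with weights $r_0,r_1$. An event of probability $\alpha$ has conditional probabilities $t_0,t_1$ under the two components, with $r_0t_0+r_1t_1=\alpha$. We may assume that $t_1\le\alpha\le t_0$.

The integral of either component over an event of probability $t$ is at most $\max\{\alpha,t\}$. For $t\le\alpha$ this follows from nonnegativity, and for $t\ge\alpha$ from the monotonicity of tail averages. The integral of the mixture is thus at most
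$$r_0t_0+r_1\alpha=\alpha+r_0(t_0-\alpha)\le\alpha+r_0t_0(1-\alpha)\le\alpha(1+\lambda).$$
Hence $\kappa\le1+\lambda$, and Theorem 4.2 gives all the upper bounds.

**Cases of $\mathsf H$ and $\mathsf M$.** Fix $\delta\in(0,1)$ and $n=d$. At $x_i$, action $0$ leads to $x_{i+1}$. Action $1$ leads, with probability $\alpha\delta$, to a state that costs $\gamma^{n-i}/\delta$ and then moves to $\partial$. Otherwise it leads directly to $\partial$. This problem has type $\mathsf H$.

Write $J(x_i)=\gamma^{n+1-i}w_i$, so that $w_{n+1}=1$. Every deterministic policy has $w_i=1$ for all $i$. If $p_i=\lambda$, then $w_i$ is the CVaR of a loss that equals $1/\delta$ with probability $\lambda\alpha\delta$, equals $w_{i+1}$ with probability $\alpha$, and is zero otherwise. Therefore
$$w_i\ge\lambda+(1-\lambda\delta)w_{i+1}.$$
Lemma 5.5 and $\delta\downarrow0$ give $P_{\mathsf H}\ge1+\lambda d$. The step $i=n$ also shows that $\kappa\ge1+\lambda$, so Theorem 4.3 determines $P_{\mathsf M}$.

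**Case of $\mathsf S$.** At $x_i$, let action $0$ lead to $x_{i+1}$ with probability $\alpha(1-\gamma)\delta$, and remain at $x_i$ otherwise. Let action $1$ lead to $x_{i+1}$ with probability $\alpha\delta$, and to $\partial$ otherwise. As in Section 5.3, we solve for $J(x_i)=w_iJ(x_{i+1})$ with $w_i\in[0,1]$.

If $p_i=1$, then $w_i=\gamma\delta$. If $p_i\le\lambda$, put $b=1-\gamma+\gamma p_i$. The process advances with probability $\alpha b\delta$ and is absorbed with probability at most $\lambda$. Its worst outcomes of total probability $\alpha$ thus consist of advancing and staying. This gives $w_i=\gamma[b\delta+(1-b\delta)w_i]$, that is,
$$w_i=\frac{\gamma b\delta}{1-\gamma+\gamma b\delta}.$$
For $p_i=0$, this is at most $\gamma\delta$. For $p_i=\lambda$, its ratio to $\gamma\delta$ tends to $1+\lambda\gamma/(1-\gamma)$ as $\delta\downarrow0$. Lemma 5.5 with $D=(\gamma\delta)^d$ completes the proof. ∎

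### 6.2. Mean-Upper-Semideviation

**Example 6.2.** Let $\rho(X)=\mathbb EX+\lambda\mathbb E(X-\mathbb EX)_+$ with $0<\lambda<1$. Then
$$P_{\mathsf M}=\Big(1+\frac{\lambda^2}{4(1+\lambda)}\Big)^d,\qquad\lim_{\gamma\uparrow1}P_{\mathsf S}=(1-\lambda^2)^{-d}.$$

To compute $\kappa$, consider nonnegative components with weights $r_0,r_1$, means $m_0\ge m_1$, and risks $R_0,R_1\le1$. Recentering at the mean of the mixture raises the first upper semideviation by at most $r_1(m_0-m_1)$, and does not raise the second. Also, $m_0\le1$ and $m_1\ge R_1/(1+\lambda)$. The risk of the mixture is therefore at most
$$r_0+r_1R_1+\lambda r_0r_1\Big(1-\frac{R_1}{1+\lambda}\Big)\le1+\frac{\lambda^2}{4(1+\lambda)},$$
since the left side increases with $R_1$. To approach equality, mix the sure loss $1$ in equal proportions with a loss of $1/((1+\lambda)t)$ incurred with probability $t$, and let $t\downarrow0$.

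To compute $\omega$, take $Y\in\mathcal Z$ and put $m=-\mathbb EY\ge0$. Then $m=\lambda\mathbb E(Y+m)_+=\lambda\mathbb E(Y+m)_-$, so
$$\lambda\mathbb EY_+\le\mathbb EY_--\mathbb EY_+\le\lambda\mathbb EY_-.$$
Thus $1+\lambda\le G(Y)\le1/(1-\lambda)$. For $Y=\mathbf 1_B-\rho(\mathbf 1_B)$ with $\mathbb P(B)=t$, the ratio equals $(1+\lambda-\lambda t)/(1-\lambda t)$. It approaches the two bounds as $t\downarrow0$ and $t\uparrow1$. Hence $\omega=1/(1-\lambda^2)$.

## 7. Conclusion

A continuous risk-sensitive value function need not come with any nearly optimal continuous policy. For Markov policies, the worst-case loss is determined by the mixing constant of the risk measure and the dimension of the parameter space. For stationary policies over long horizons, the spread of the gain–loss ratio takes the place of the mixing constant. Two quantities are only bounded here: the stationary price at a fixed discount factor, and the history-dependent price for a general risk measure when $d\ge2$.

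## Appendix A. Proof of Lemma 4.1

Put $Y'=Y-\rho(Y)$, which is zero or belongs to $\mathcal Z$.

(i) Here $Y'\ge Y$, so $\underline\beta\,\mathbb EY_+\le\underline\beta\,\mathbb EY'_+\le\mathbb EY'_-\le\mathbb EY_-$.

(ii) If $\rho(Y)>0$, then $Y'<Y$ and $\mathbb P(Y>0)>0$. Hence $\mathbb EY_-\le\mathbb EY'_-\le\overline\beta\,\mathbb EY'_+<\overline\beta\,\mathbb EY_+$, contrary to the hypothesis.

(iii) Since $G(Y)$ is finite, $\mathbb EY_+>0$. Choose $X\in\mathcal Z$ with $G(X)>G(Y)$. After adding a small positive constant to $X$, this inequality persists and $\rho(X)>0$. Choose $g\in\mathcal G$ with $\rho_g(X)>0$, and let
$$g'(0)=\lim_{t\downarrow0}\frac{g(t)}t\in[1,\infty],\qquad g'(1)=\lim_{t\downarrow0}\frac{1-g(1-t)}t\in[0,1].$$
Concavity and (1.1) give $0<\rho_g(X)\le g'(0)\mathbb EX_+-g'(1)\mathbb EX_-$. Thus $g'(0)>g'(1)G(X)\ge g'(1)G(Y)$. As $r=\mathbb P(B)\downarrow0$, formula (1.1) yields
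$$\frac{\rho_g(Y\mathbf 1_B)}r\longrightarrow g'(0)\mathbb EY_+-g'(1)\mathbb EY_->0.$$
Since $\rho\ge\rho_g$, the claim follows.

(iv) The equality $\omega=1$ says that $G$ is a finite constant $\beta$ on $\mathcal Z$. Equivalently, $\rho(X)$ solves the equation defining $e_\beta(X)$ for every simple $X$. By continuity, this is equivalent to $\rho=e_\beta$.

For $\rho=e_\beta$, the condition $\rho(\mu)\le1$ reads $\int[\beta(x-1)_+-(x-1)_-]\,d\mu\le0$. It is preserved by mixtures, so $\kappa=1$.

If $\omega>1$, take $Y\in\mathcal Z$ with $G(Y)<\overline\beta$ and $|Y|\le1$. The nonnegative losses $1$ and $1+Y$ both have risk one. By (iii), some mixture $1+Y\mathbf 1_B$ has larger risk, so $\kappa>1$. ∎

## Appendix B. Proof of Lemma 5.1

The product of simplices is a polytope. A point of excess $k$ lies in the relative interior of a $k$-dimensional face. That face consists of the points whose supports are contained in its own.

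Suppose that $f$ takes values in the union of the faces of dimension at most $k$, where $k>d$. For each $k$-face $F$, the relative boundary $\partial F$ is a $(k-1)$-sphere, and $k-1\ge d$. By Fact 1.1, the restriction of $f$ to $f^{-1}(\partial F)$ extends to a continuous map $f_F:\Theta\to\partial F$.

Define a new map to equal $f_F$ on $f^{-1}(F)$, and to equal $f$ on the preimage of the faces of dimension less than $k$. These finitely many closed sets cover $\Theta$, and the definitions agree on their intersections. The new map is therefore continuous. It has excess at most $k-1$ and enlarges no support. Repeating this step proves the lemma. ∎

## Appendix C. Proof of Lemma 5.2

First let $k=1$. Take $X_j\sim\mu_j$ and an event $B$ independent of both, and put $t=R_1/R_0$. Then
$$X_0\mathbf 1_{B^c}+X_1\mathbf 1_B\le(1-t)X_0+\big(tX_0\mathbf 1_{B^c}+X_1\mathbf 1_B\big).$$
The first term on the right has risk at most $R_0-R_1$. The second mixes two nonnegative losses of risk at most $R_1$, so it has risk at most $\kappa R_1$. Subadditivity gives the bound $R_0+\eta R_1$. The general case follows by mixing in one component at a time. ∎

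## Appendix D. Proof of Lemma 5.3

Let $x$ be the exceptional state. For $w\ge0$, let $V_w$ be the unique function that equals $w$ at $x$ and solves the policies' common evaluation equations at all other states. Value iteration, coherence, and $c\ge0$ show that
$$0\le V_w\le V_{w+z}\le V_w+z,\qquad V_{Kw}\le KV_w\qquad(z\ge0,\ K\ge1). \tag{D.1}$$

Put $Z^r_w=c(x,A)+\gamma V_w(S')$, where $A\sim\pi^r(x)$ and $S'\sim q(\cdot|x,A)$. The function $F_r(w)=\rho(Z^r_w)$ is nondecreasing and $\gamma$-Lipschitz. Its unique fixed point $w_r$ satisfies $J(\cdot;\pi^r)=V_{w_r}$. Moreover, $F_r(w)\le w$ if and only if $w\ge w_r$.

Take $w=\max\{w_0,w_1\}$. The law of $Z^r_w$ is then a mixture of two nonnegative laws of risk at most $w$. We show that $F_r(Kw)\le Kw$ for each finite candidate $K$ in the definition of $L$.

For $K=1+(\kappa-1)/(1-\gamma)$, we have
$$F_r(Kw)\le F_r(w)+\gamma(K-1)w\le\kappa w+\gamma(K-1)w=Kw.$$

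For $K=\omega<\infty$, put $Y=Z^r_w-w$. Applying Lemma 4.1(i) to the two components and averaging gives $\underline\beta\,\mathbb EY_+\le\mathbb EY_-$. Equivalently, $\overline\beta\,\mathbb EY_+\le K\,\mathbb EY_-$. By (D.1),
$$Z^r_{Kw}-Kw\le\min\{Y,KY\}=Y_+-KY_-.$$
The right side has nonpositive risk by Lemma 4.1(ii), so again $F_r(Kw)\le Kw$.

It follows that $w_r\le Lw$. Hence $V_{w_r}\le LV_w=L\max\{V_{w_0},V_{w_1}\}$. ∎

## Appendix E. Proof of Lemma 5.5

We may assume that $W(r)>0$. For each $i$, fix a shortest feasible history from $x_1$ to $x_i$, with $t_i$ transitions. Let $m_i(p)$ be its probability under the stationary policy $p$. This is a continuous function of those $p_j$ for which $t_j<t_i$, and $\tau_i:=m_i(r)>0$. Choose $\Lambda$ such that
$$\gamma^{t_i}\tau_i\min\{r_i,1-r_i\}\,\Lambda\ge2W(r)\qquad\text{for all }i. \tag{E.1}$$

Take the pairs $(E_i,F_i)$ from Fact 1.2. Choose continuous functions $f_i:\Theta\to[0,1]$ that equal $0$ on $E_i$ and $1$ on $F_i$. At $x_i$, add the surcharge $\Lambda(1-2f_i(\theta))_+$ to action $1$, and the surcharge $\Lambda(2f_i(\theta)-1)_+$ to action $0$. The resulting MDP satisfies Assumption 2.1. For every $\theta$, some deterministic stationary policy avoids all surcharges, so $v(x_1,\theta)\le D$.

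Consider any continuous family in $\mathsf C$. By the type assumption, on histories feasible from $x_1$ it acts as a stationary policy $p(\theta)$, with $p$ continuous. Suppose, for a contradiction, that $J(x_1,\theta;\pi_\theta)<W(r)$ for all $\theta$.

Nested risk dominates expected discounted cost. It is therefore at least $\gamma^{t_i}m_i(p)p_i\Lambda$ on $E_i$, and at least $\gamma^{t_i}m_i(p)(1-p_i)\Lambda$ on $F_i$. By (E.1), wherever $m_i(p(\theta))\ge\tau_i/2$, we must have $p_i<r_i$ on $E_i$ and $p_i>r_i$ on $F_i$.

To handle parameters at which $x_i$ is rarely reached, define
$$\xi_i=\min\big\{1,\ (2m_i(p)/\tau_i-1)_+\big\},\qquad\psi_i=\xi_ip_i+(1-\xi_i)f_i-r_i.$$
Each $\psi_i$ is continuous, negative on $E_i$, and positive on $F_i$. By Fact 1.2, these functions have a common zero $\theta^*$.

We show that $p(\theta^*)=r$ by induction on $t_i$. Suppose that $p_j(\theta^*)=r_j$ whenever $t_j<t_i$. Then $m_i(p(\theta^*))=\tau_i$, so $\xi_i(\theta^*)=1$. The equation $\psi_i(\theta^*)=0$ now gives $p_i(\theta^*)=r_i$.

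Since the surcharges are nonnegative, $J(x_1,\theta^*;\pi_{\theta^*})\ge W(r)$, which is a contradiction. Thus every continuous family has risk at least $W(r)$ at some parameter. Any $K$ admitted by Definition 2.2 therefore satisfies $W(r)\le KD+\varepsilon$ for all $\varepsilon>0$. ∎
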